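\documentclass{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\MTF}{\mathrm{MTF}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\util}{\mathit{util}}

\begin{document}
\title{Best Fit with Random Ties Is Asymptotically Optimal for Renting Servers
under Nonincreasing Discrete Poisson Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the server renting problem, jobs arrive and depart online, and an algorithm
pays for the total time during which its servers are in use. Move To Front is
competitive for this problem and does well in experiments, whereas Best Fit is
not competitive. We show that large random systems favour Best Fit. Sizes are
integers, the capacity $k$ is fixed, lengths have densities on $[1,\mu]$ bounded
away from zero and infinity, and arrivals are Poisson with rate and horizon
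tending to infinity. We prove that Best Fit, with ties broken uniformly at random,
has average-case ratio $1$ whenever the mean number of active jobs of each size is
nonincreasing in the size. For lengths independent of sizes, this covers every
discrete uniform distribution $U\{j,k\}$, including those on which Best Fit has
linear waste when jobs never depart. For every other distribution in the model,
its ratio is below $2$. In contrast, Move To Front has ratio strictly above $1$
on $U\{j,k\}$ for $j\ge2$ and $k\ge3$, and ratio $\Omega(\mu)$ on suitable
distributions. The last result settles, up to a constant factor, the guarantee
that Move To Front can offer over arbitrary distributions, a question raised by
Kamali and L\'opez-Ortiz.
\end{abstract}

\section{Introduction}

In online bin packing, items of various sizes appear one by one and must be placed
in bins of equal capacity. We call the unused capacity of a bin its \emph{gap}.
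Best Fit (BF) places each item in a bin with the smallest sufficient gap.
Throughout this paper, it chooses \emph{uniformly at random} among such bins.
Move To Front (MTF) lists the bins by the time at which they last received an
item, most recent first, and uses the first bin with a sufficient gap. Both
algorithms open a bin only when the item fits nowhere else.

In the \emph{server renting problem}, items are jobs and bins are servers rented
in a cloud. A job stays in its bin for a period, its \emph{length}, that the
algorithm does not know in advance. Jobs cannot be moved. A bin is released when
it becomes empty, and the cost is the total time for which bins are open. Lengths
lie in $[1,\mu]$.

Competitive ratios for this problem grow with $\mu$, but the ratios seen on random
inputs are small. We study the following random inputs.

\begin{definition}\label{def}
An \emph{input distribution} consists of an integer capacity $k\ge2$, a real
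$\mu>1$, probabilities $p_1,\dots,p_k$ summing to $1$, and densities
$f_1,\dots,f_k$ on $[1,\mu]$ with $0<a\le f_s\le b<\infty$ for some $a,b$. Jobs
arrive during $[0,T]$ as a Poisson process of rate $\lambda$. Independently, each
has size $s$ with probability $p_s$, and then a length with density $f_s$. The
\emph{load} of size $s$ is $\rho_s=p_s\int xf_s(x)\,dx$.
\end{definition}

We write $U\{j,k\}$ for the case in which sizes are uniform on $\{1,\dots,j\}$ and
lengths are independent of sizes. Let $\util$ be the sum over all jobs of size
times length, divided by $k$. It is a lower bound on the cost $\OPT$ of an optimal
offline packing. The \emph{average-case ratio} of an algorithm is its expected
cost divided by $\E[\util]$. All limits are taken with the distribution fixed and
$\lambda,T\to\infty$ at arbitrary relative speeds.

\subsection{Previous Work and Contribution}

Li, Tang and Cai \cite{LTC} introduced the problem and showed that Best Fit is not
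competitive. Kamali and L\'opez-Ortiz \cite{KL} proved a lower bound of $\mu$ for
deterministic algorithms. They also introduced MTF and bounded its competitive
ratio by $6\mu+7$, which Murhekar et al.\ \cite{MAMR} improved to $2\mu+2$. The
experiments of \cite{KL} use a discrete-time version of $U\{k,k\}$ with uniform
lengths. MTF won in most settings, while Best Fit won for the largest $\mu$. That
paper asks for average-case bounds for MTF under arbitrary distributions.

Without departures, the behaviour of Best Fit on $U\{j,k\}$ is delicate. Its
expected waste is bounded for $j=k-2$ \cite{KRS}, but linear for $U\{8,11\}$
\cite{CJSW} and for $j=\alpha k$ with $0.66\le\alpha<2/3$ and $k$ large \cite{KM}.

With departures, Stolyar \cite{St} and Stolyar and Zhong \cite{SZ15,SZ21} designed
algorithms that approach the optimum in large systems, for general packing
constraints and exponential lengths. These algorithms track the number of bins in
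each configuration, or deliberately send some jobs to empty bins. The insight that
departures can undo the mistakes of a simple rule is emphasized in \cite{SZ15}.
Closest to our work, Ghaderi, Zhong and Srikant \cite{GZS} obtain fluid-scale
optimality for an approximation of Best Fit. To our knowledge, no comparable result
was known for the exact smallest-gap rule.

We prove the following for the inputs of Definition~\ref{def}.
\begin{itemize}
\item If $\rho_1\ge\dots\ge\rho_k$, the average-case ratio of Best Fit tends to
$1$ (Theorem~\ref{main}). Thus departures remove its linear waste on every
$U\{j,k\}$.
\item For every input distribution, its limiting ratio is below $2$, whatever the
value of $\mu$ (Theorem~\ref{two}).
\item MTF wastes a positive fraction of its cost on $U\{j,k\}$ for $j\ge2$ and
$k\ge3$ (Theorem~\ref{mtf1}). So Best Fit beats it on these inputs once $\lambda$
and $T$ are large.
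\item On some input distributions, MTF has limiting ratio $\Omega(\mu)$
(Theorem~\ref{mtf2}). Over arbitrary distributions, its average-case guarantee
therefore has the same order as its worst-case guarantee.
\end{itemize}
Fluid limits, as used in \cite{St,SZ15}, and drift arguments are standard tools.
The new part of the proof is a description of the bins that must exist if Best Fit
wastes space permanently. These bins turn out to need more jobs of certain sizes
than a nonincreasing load supplies.

\section{Preliminaries}

An \emph{event} is an arrival or a departure. We give gap $k$ to a bin that is
about to be opened or has just been released. Put $\bar\rho=\sum_s s\rho_s/k$, so
that $\E[\util]=\lambda T\bar\rho$. The letters $c$ and $C$ denote positive
constants independent of $\lambda$ and $T$.

A job of size $s$ and age $x$ departs with intensity $f_s(x)/\int_x^\mu f_s$. This
is zero for $x<1$, and at most $C/\delta$ for $x\le\mu-\delta$. A job is
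\emph{ripe} if its age is in $(1,\mu)$, and its intensity is then at least $a$.

Sets of times and families of bins will be defined by conditions on the past. An
event occurs \emph{in} such a set of times if the condition holds just before the
event. In the next proposition, $o(\lambda)$ is an error whose expected absolute
value is $o(\lambda)$, uniformly in the position of the interval.

\begin{proposition}\label{lln}
The following hold for BF and MTF on an interval $I\subseteq[\mu,T]$ of bounded
length.
\begin{enumerate}
\item[(a)] Give each event a bounded weight determined by the event and the past.
The total weight equals the integral of the weighted intensity up to $o(\lambda)$,
uniformly over subintervals of $I$.
\item[(b)] At each time, $\lambda\rho_s+o(\lambda)$ jobs of size $s$ are active,
and their total departure intensity is $\lambda p_s+o(\lambda)$. A set of times
$\Theta\subseteq I$ contains $\lambda p_s|\Theta|+o(\lambda)$ arrivals of size $s$,
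as many departures of size $s$ up to $o(\lambda)$, and
$2\lambda|\Theta|+o(\lambda)$ events.
\item[(c)] At most $b\delta\lambda|I|+o(\lambda)$ departing jobs have their length
in a given interval of width $\delta$. For each $\delta>0$, the number of
departures from a family $F(t)$ of bins is at most
\[
\frac C\delta\int_I|F(t)|\,dt+b\delta\lambda|I|+o(\lambda).
\]
If $|F|\le m\lambda+o(\lambda)$, it is thus at most
$C\sqrt m\,\lambda|I|+o(\lambda)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The difference in (a) is a martingale with variance $O(\lambda)$, so Doob's
inequality applies. The ages of the active jobs of size $s$ form a Poisson process
with intensity $\lambda p_s\int_x^\mu f_s$ at $x$. The law of large numbers and (a)
give (b). Departures with lengths in a given interval of width $\delta$ form a
Poisson process of rate at most $b\delta\lambda$. For the rest of (c), treat
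lengths above $\mu-\delta$ in this way and apply (a) to the others. \qed
\end{proof}

\section{Best Fit Algorithm}

\begin{theorem}\label{main}
For every input distribution with $\rho_1\ge\rho_2\ge\dots\ge\rho_k$, Best Fit
with uniformly random ties satisfies
\[
\lim_{\lambda,T\to\infty}\frac{\E[\BF]}{\E[\util]}=1 .
\]
\end{theorem}

\begin{theorem}\label{two}
For an arbitrary input distribution, let $s_{\max}$ be the largest size with
positive probability and let $g_0=\min\{s_{\max}-1,\lfloor(k-1)/2\rfloor\}$. Best
Fit with uniformly random ties satisfies
\[
\limsup_{\lambda,T\to\infty}\frac{\E[\BF]}{\E[\util]}\le\frac{k}{k-g_0}<2 .
\]
\end{theorem}

We prove the theorems together. We first pass to a limit in which the number of
bins is constant, and consider the largest gap $g$ held by a positive fraction of
the bins. Let $A$ be the set of sizes in those bins. We show that all sizes in $A$
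exceed $g$, which gives Theorem~\ref{two}. For Theorem~\ref{main}, we show that
the intervals $[s,s+g]$, $s\in A$, are disjoint. Moreover, almost every job of
size $g$, or of size $s+g$ with $s\in A\setminus\{\max A\}$, needs its own
companion with size in $A$. If $g>0$, there are too few companions.

\subsection{The Large-Scale Limit}

Let the arrivals continue forever, and let $N(t)$ be the number of open bins. Put
\[
N^*=\limsup_{\lambda,t\to\infty}\E[N(t)]/\lambda .
\]
The number of open bins is at most the number of active jobs, which is Poisson
with mean at most $\lambda\mu$. So a bounded initial period and the period after
$T$ cost $O(\lambda)$, and
\begin{equation}\label{ratio}
\limsup\,\E[\BF]/\E[\util]\le N^*/\bar\rho .
\end{equation}
Choose a sequence of pairs $(\lambda,t)$ attaining $N^*$, and shift each run so
that its time $t$ becomes $0$.

For $0\le y<k$, let $Q_y$ count the bins with gap $y$, and let $D_y$ be the
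counting process of departures from such bins, with $D_y(0)=0$. The \emph{content}
of a bin is the multiset of pairs (size, arrival time) of its jobs. A \emph{box}
is a set of contents obtained by prescribing the number of jobs and, for each job,
its size and an open interval with rational endpoints for its arrival time. Let
$X_B$ count the bins whose content is in the box $B$.

We need one more family of variables. For a negative integer $j$ and a size $y<k$
with $p_y>0$, let $Z_{j,y}$ be the sum of $1/Q_y$ over all departures from bins of
gap $y$ during $[j,j+1)$. Here $Q_y$ is evaluated just before the departure.

\begin{lemma}\label{zlem}
$\E[Z_{j,y}]\le(\mu+1)bk/p_y$.
\end{lemma}

\begin{proof}
Take a job arriving in $[j-\mu,j+1)$, and consider the modified run in which its
length is $\mu$. The two runs agree until its real departure. Given its size, the
real length is independent of the modified run and has density at most $b$. Hence
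the expected contribution of this job is at most
\[
b\,\E\int_j^{j+1}
\frac{\mathbf 1\{\text{the job is active in a bin of gap }y\}}{Q_y(t)}\,dt,
\]
computed in the modified run. Because ties are random, jobs of size $y$ enter its
bin with intensity at least $\lambda p_y$ times the integrand. Since lengths are at
least $1$, a bin receives at most $k$ jobs during $[j,j+1)$. The contribution is
thus at most $bk/(\lambda p_y)$. The expected number of jobs to consider is at
most $\lambda(\mu+1)$. \qed
\end{proof}

An event changes each of $Q_y,D_y,X_B$ by at most one. After division by $\lambda$
these processes are therefore tight, with Lipschitz limits. The $Z_{j,y}$ are tight
by Lemma~\ref{zlem}. Our applications of Proposition~\ref{lln} come from a
countable list, since each is specified by boxes and rational parameters. Pass to
a subsequence and use Skorokhod's representation theorem. We may then assume that,
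almost surely:
\begin{itemize}
\item $Q_y/\lambda$, $D_y/\lambda$ and $X_B/\lambda$ converge to Lipschitz
functions $q_y$, $d_y$ and $x_B$, uniformly on compact subsets of $(-\infty,0]$;
\item each $Z_{j,y}$ has a finite limit;
\item each error on the list, divided by $\lambda$, tends to zero.
\end{itemize}
For the rest of this section, $o(\lambda)$ and $\Omega(\lambda)$ refer to a fixed
sample point and a compact time interval. Constants may depend on both. Put
$n_y=q_0+\dots+q_y$ and $n=n_{k-1}$.

Call an event \emph{$y$-bad} in either of two cases: a job of size greater than $y$
arrives and its bin still has gap greater than $y$ afterwards; or a job of size at
most $y$ departs and raises a gap from at most $y$ to more than $y$.

\begin{lemma}\label{flow}
Let $I$ be a compact interval, and suppose that $y=0$ or that $q_y>0$ on $I$. The
increase of $Q_0+\dots+Q_y$ over $I$ is at most
\[
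\#\{\text{departures from bins of gap}>y\}-\#\{y\text{-bad events}\}+o(\lambda).
\]
Moreover, $n$ is almost surely constant.
\end{lemma}

\begin{proof}
During $I$, Best Fit puts every job of size at most $y$ in a bin of gap at most
$y$, which leaves the sum unchanged. The arrival of a larger job adds one unless it
is $y$-bad. The departure of a larger job subtracts one unless its bin had gap
greater than $y$. A $y$-bad departure also subtracts one. Arrivals and departures
of larger jobs balance up to $o(\lambda)$, and the inequality follows.

Consider a time $t<0$ at which all $q_z$ and $d_z$ are differentiable.
Nonnegativity of $q_z$ and Proposition~\ref{lln}(c) give
\begin{equation}\label{zero}
q_z(t)=0\quad\Longrightarrow\quad q_z'(t)=d_z'(t)=0 .
\end{equation}
For the largest $y$ with $q_y(t)>0$, we obtain
$n'(t)=n_y'(t)\le\sum_{z>y}d_z'(t)=0$. So $n$ is nonincreasing. Uniform
integrability and the choice of the sequence give $\E[n(t)]\le N^*=\E[n(0)]$ for
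all $t\le0$. Hence $n$ is almost surely constant. \qed
\end{proof}

\subsection{The Largest Gap}

Fix a sample point as above at which $n$ is constant. Let $g$ be the largest index
such that $q_g(t)>0$ at arbitrarily early times. Choose an open half-line
$H\subseteq(-\infty,0)$ on which $q_y=0$ for all $y>g$. The total size of the
active jobs gives $\sum_y(k-y)q_y=k\bar\rho$, so
\begin{equation}\label{nbound}
n\le\frac{k\bar\rho}{k-g}.
\end{equation}
By (\ref{ratio}) and (\ref{nbound}), it suffices to prove that $g\le g_0$ in
general, and that $g=0$ for nonincreasing loads. Assume from now on that $g\ge1$.

\begin{lemma}\label{persist}
If $g>g_0$ or $p_g>0$, then $q_g>0$ throughout $H$.
\end{lemma}

\begin{proof}
At a time $t\in H$ of differentiability, let $y$ be the largest index below $g$
with $q_y(t)>0$, or $0$ if there is none. Lemma~\ref{flow} and (\ref{zero}) give
$n_y'\le d_g'$ and $0=n'=n_y'+q_g'$. Hence $q_g'\ge-d_g'$ almost everywhere on $H$.

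Suppose that $q_g>0$ on $[t_0,t_1)$, where $t_1\in H$. By the definition of $g$, it
is enough to show that $q_g(t_1)>0$.

If $g>g_0$, then $g\ge s_{\max}$ or $g\ge k/2$. Every job in a bin of gap $g$ then
has size at most $g$, so its departure is $g$-bad. Lemma~\ref{flow} with $y=g$
shows that $d_g$ is constant on $[t_0,t_1)$. Thus $q_g(t_1)\ge q_g(t_0)$.

If $p_g>0$, then for $t_0\le t<t_1$,
\[
\log\frac{q_g(t_0)}{q_g(t)}\le\int_{t_0}^t\frac{d_g'}{q_g}
\le\sum_{j=\lfloor t_0\rfloor}^{\lfloor t_1\rfloor}\lim Z_{j,g}<\infty .
\]
The middle inequality holds because the integral is the limit of the sum of
$1/Q_g$ over departures from bins of gap $g$ during $[t_0,t]$. Let $t\to t_1$.
\qed
\end{proof}

Through Lemma~\ref{alive}, we assume that $q_g>0$ on $H$, and all times are in $H$.
Call a job \emph{small} if its size is at most $g$, and \emph{large} otherwise. An
event is \emph{irregular} if it is $g$-bad or is a departure from a bin of gap
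greater than $g$. By (\ref{zero}) and Lemma~\ref{flow}, there are $o(\lambda)$
irregular events. The remaining events behave as follows.
\begin{itemize}
\item A small job arrives or departs, and the gap of its bin is at most $g$ both
before and after.
\item A large job departs and raises a gap from at most $g$ to more than $g$.
\item A large job arrives and lowers a gap from more than $g$ to at most $g$.
\end{itemize}

A nonempty content is \emph{present} at time $t$ if its ages at $t$ lie in
$[0,\mu)$ and $x_B(t)>0$ for every box $B$ containing it. A present content has gap
at most $g$. The \emph{configuration} of a content is its multiset of sizes.

\begin{lemma}\label{present}
\begin{enumerate}
\item[(a)] Let $B$ be a box of gap $g$ whose ages are bounded away from $\mu$ up to
time $t'>t$. If $x_B(t)>0$, or if bins enter $B$ a total of $\Omega(\lambda)$ times
during $[t,t']$, then $x_B(t')>0$. In particular, a present content of gap $g$
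stays present while its ages are below $\mu$.
\item[(b)] Suppose a content with a ripe job is present at $t$, and let $B$ be a
sufficiently small box containing it. At all times near $t$, the corresponding jobs
of the bins in $B$ depart with total intensity at least $c\lambda$. At each such
time, some content with the same configuration is present and has a ripe job of
the same size.
\item[(c)] If no content with a given configuration is present at $t$, then
$o(\lambda)$ bins have that configuration at $t$. If at no time in a compact
interval is such a content present with a ripe job of size $s$, then $o(\lambda)$
jobs of size $s$ depart from that configuration during the interval.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), a bin in $B$ receives a job with intensity at most $\lambda/Q_g\le C$, and
loses one with bounded intensity. So $x_B'\ge-Cx_B$. If $x_B(t')=0$, then $x_B$
vanishes on $[t,t']$. In that case there are $o(\lambda)$ exits, and hence
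$o(\lambda)$ entries.

Next, take a compact set of contents with ages in $[0,\mu)$, none of which is
present at a given time. It is covered by finitely many boxes with $x_B=0$, so it
accounts for $o(\lambda)$ bins at that time.

For (b), choose $B$ so that, near $t$, the job is ripe and all ages are below $\mu$
throughout the closure of $B$. By continuity, $x_B$ is bounded away from zero near
$t$. This gives the intensity bound. By the preceding paragraph, the closure of $B$
contains a present content at each such time.

For (c), at most $\delta\lambda+o(\lambda)$ bins contain a job older than
$\mu-\delta$. Apply the compactness observation to the others and let $\delta\to0$.
For departures, also set aside the departing jobs of length at most $1+\delta$. By
Proposition~\ref{lln}(c), we have set aside $O(\sqrt\delta)\lambda$ departures in
all. The rest come from a family with $o(\lambda)$ bins at each time. They number
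$o(\lambda)$ by Proposition~\ref{lln}(c) and dominated convergence. \qed
\end{proof}

\subsection{Replacing Jobs}

A \emph{threshold} is an integer $y$ with $g<y<k$. Consider the arrival or
departure of a large job of size $s$, and let $h$ be the gap of its bin without
that job. The event \emph{crosses} $y$ if $s\le y<h$. A threshold is \emph{live} at
time $t$ if some content present at $t$ has a ripe job whose departure would cross
it. By Lemma~\ref{present}(b), each threshold is live on an open set of times.

A departure that crosses $y$ removes a job of size at most $y$ but creates a gap
above $y$. Gaps at live thresholds are therefore in short supply. The next lemma
shows that arriving jobs often find all of them unavailable.

\begin{lemma}\label{reach}
Let $g<s<h\le k$ and $p_s>0$, and suppose $s,\dots,h-1$ are live at $t$. Every
interval $(t,t+\varepsilon)$ contains an interval $I$ with these properties.
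\begin{enumerate}
\item[(a)] During $I$, $\Omega(\lambda)$ jobs of size $s$ find no open bin with gap
in $[s,h-1]$. Consequently $h\le s+g$.
\item[(b)] If $h<k$ and bins enter a box $B$ of gap $h$ a total of
$\Omega(\lambda)$ times during $I$, then $\Omega(\lambda)$ jobs of size $s$ are
placed in bins of $B$ during $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Reduce $\varepsilon$ so that $s,\dots,h-1$ stay live. Choose a time in
$(t,t+\varepsilon)$ with the most live thresholds, and let $I$ be a small compact
interval around it. The set of live thresholds is constant on $I$. Let $\ell>g$ be
the least integer such that $\ell,\dots,h-1$ are all live there.

Since $\ell-1$ is not a live threshold, $o(\lambda)$ departures cross it, by
Lemma~\ref{present}(c). For the same reason, a job witnessing that
$y\in[\ell,h-1]$ is live has size at least $\ell$. By Lemma~\ref{present}(b), we
may assume that departures with sizes in $[\ell,y]$ cross $y$ with intensity at
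least $c\lambda$ throughout $I$.

\smallskip\noindent
\emph{Claim.} Let $S=Q_s+\dots+Q_{h-1}$. Then
$\lim_{K\to\infty}\limsup_\lambda|\{u\in I:S(u)>K\}|=0$.
\smallskip

We first deduce the lemma. For (a), put $\varphi=1$. For (b), let $\varphi$ be the
fraction of bins of gap $h$ that lie in $B$, or zero if there are no bins of gap
$h$. In case (b), $B$ holds $o(\lambda)$ bins, and departures from them are
irregular. So $\Omega(\lambda)$ jobs are placed in them. These placements have
intensity at most $\lambda\varphi$, and thus $\int_I\varphi=\Omega(1)$. In both
cases the claim gives constants $\gamma>0$ and $K$ such that the sets
\[
\Theta_j=\{u\in I:\ S(u)=j,\ \varphi(u)\ge\gamma\},\qquad 0\le j\le K,
\]
have total measure $\Omega(1)$.

Let $j\ge1$. A job of size $s$ arriving in $\Theta_j$ takes a gap in $[s,h-1]$.
Unless the arrival is irregular, it lowers $S$ by one and preserves $\varphi$. The
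next event, if it is in $I$, then occurs in $\Theta_{j-1}$.
Proposition~\ref{lln}(b) gives
\[
p_s|\Theta_j|\le2|\Theta_{j-1}|+o(1).
\]
Hence $|\Theta_0|=\Omega(1)$. A job of size $s$ arriving in $\Theta_0$ takes a gap
of at least $h$. If $h>s+g$, all these arrivals would be irregular, which proves
(a). In case (b), each of them chooses a bin of $B$ with probability at least
$\gamma$, which proves (b).

It remains to prove the claim. For $\ell\le y<h$, put $S_y=Q_\ell+\dots+Q_y$. Give
an event the value $\xi_y=1$ if it is a departure with size in $[\ell,y]$ that does
not cross $y$. Give it $\xi_y=-1$ if it is an arrival with size in $[\ell,y]$ and
$Q_y>0$. Otherwise let $\xi_y=0$. Except at irregular events and at departures
crossing $\ell-1$, the change in $S_y$ is at most $\xi_y$.

In the following intensity bounds we omit the error from
Proposition~\ref{lln}(b), whose integral is $o(\lambda)$. The intensity weighted
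by $\xi_y$ is at most $-c\lambda$ if $Q_y>0$, and at most $\lambda$ otherwise.
Choose a rational $\theta\in(0,1)$ with $\theta/(1-\theta)\le c/2$, and let
\[
V=\Bigl(\sum_{y=\ell}^{h-1}\theta^yS_y^2\Bigr)^{1/2}.
\]
An event changes $V$ by at most $k$. When $V\ge1$, all but $o(\lambda)$ events
increase it by at most
\begin{equation}\label{incr}
\Bigl(k+\sum_y\theta^yS_y\xi_y\Bigr)\Big/V .
\end{equation}
If $Q_y=0$, then either $S_y=0$ or $S_y=S_z$ for the nearest $z\in[\ell,y)$ with
$Q_z>0$. The intensity weighted by $\sum_y\theta^yS_y\xi_y$ is therefore at most
\[
\lambda\sum_{z:\,Q_z>0}\theta^zS_z\Bigl(-c+\frac{\theta}{1-\theta}\Bigr)
\le-c_1\lambda V .
\]
So there is an integer $M_0\ge1$ such that the intensity weighted by (\ref{incr})
is at most $-c_2\lambda$ whenever $V\ge M_0$.

For an integer $M\ge M_0$, sum the changes of $\max\{V-M,0\}$ over $I$. This
quantity is $o(\lambda)$ at both ends of $I$. It changes as $V$ does when $V>M+k$,
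and does not change when $V<M-k$. Proposition~\ref{lln} gives
\[
c_2\,|\{V>M+k\}|\le2k\,|\{|V-M|\le k\}|+o(1),
\]
where both sets are subsets of $I$. For $M=M_0+3kj$, $j=1,\dots,J$, the sets on
the right are disjoint. Averaging yields
$|\{V>M_0+3kJ+k\}|\le C/J+o(1)$. Since $S\le CV$, the claim follows. \qed
\end{proof}

\begin{lemma}\label{replace}
Let a content with a ripe job be present at $t$. Let $\beta$ be the content without
that job, and let $h$ be the gap of $\beta$.
\begin{enumerate}
\item[(a)] If the job is small, then $h\le g$. If $h=g$, then $\beta$ is present at
all times slightly after $t$.
\item[(b)] Suppose that $h=s+g$, where $s>g$ and $p_s>0$, and that $s,\dots,h-1$
are live at $t$. Then $\beta$ together with a job of size $s$ and arrival time $t$
is present at all times slightly after $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{present}(b), departures produce contents in any given box around
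$\beta$ with intensity $\Omega(\lambda)$ near $t$. If the job were small and $h>g$,
these departures would be irregular. If $h=g$, apply Lemma~\ref{present}(a).

For (b), take a small box $B'$ around the required content, which has gap $g$. If
$h<k$, Lemma~\ref{reach}(b) shows that bins enter $B'$ a total of $\Omega(\lambda)$
times in any short interval after $t$. If $h=k$, then $\beta$ is empty. The same
conclusion follows from Lemma~\ref{reach}(a), since the jobs counted there open new
bins. Apply Lemma~\ref{present}(a). \qed
\end{proof}

Let $A$ be the set of sizes that occur, at arbitrarily early times, in present
contents of gap $g$. Shrink $H$ to a half-line on which every present content of
gap $g$ has all its sizes in $A$. By Lemma~\ref{present}(c), $A$ is nonempty. Each
$s\in A$ has $p_s>0$ and $s\le k-g$.

\begin{lemma}\label{alive}
Every $s\in A$ is greater than $g$, and the thresholds $s,\dots,s+g-1$ are live at
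every $t\in H$.
\end{lemma}

\begin{proof}
Take a content of gap $g$ that contains size $s$ and is present at a time $t_0$
much earlier than $t$. For each of its jobs, choose a sequence of times that starts
at its arrival time, has second term greater than $t_0$, ends at $t$, and has
consecutive differences in $(1,\mu)$. This is possible because the job has age
below $\mu$ at $t_0$, and the intervals $(j,j\mu)$, $j\ge1$, cover a half-line.
Perturb the sequences so that all their intermediate terms are distinct.

By Lemma~\ref{present}(a), the content stays present up to the first intermediate
term. The corresponding job, say of size $s'$, is then ripe. It is large by
Lemma~\ref{replace}(a), and it witnesses that $s',\dots,s'+g-1$ are live.
Lemma~\ref{replace}(b) replaces it by a new job of size $s'$. Repeating this at
each intermediate term, we obtain a content present at $t$ with the original
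configuration and all jobs ripe. Its job of size $s$ is large by
Lemma~\ref{replace}(a), and is the required witness. \qed
\end{proof}

\subsection{Counting the Jobs}

\begin{proof}[of Theorem~\ref{two}]
Suppose $g>g_0$. Lemma~\ref{persist} applies, so by Lemma~\ref{alive} some bins of
gap $g$ contain large jobs. This is impossible when $g\ge s_{\max}$ or $g\ge k/2$.
Hence $g\le g_0$ almost surely. Now use (\ref{ratio}) and (\ref{nbound}). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{main}]
Suppose $g\ge1$. Since the loads are nonincreasing, every size up to $s_{\max}$ has
positive probability. We have just shown that $g\le g_0<s_{\max}$. So $p_g>0$, and
Lemmas~\ref{persist}--\ref{alive} apply.

Let $Y$ be the set of thresholds of the form $s-1$ or $s+g$ with $s\in A$. No
threshold in $Y$ is ever live. Otherwise, by Lemma~\ref{alive}, there would be
$g+1$ consecutive live thresholds starting at $s-1$ or $s$, contrary to
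Lemma~\ref{reach}(a). In particular, the intervals $[s,s+g]$, $s\in A$, are
disjoint: if $s<s'\le s+g$ were both in $A$, then $s'-1\in Y$ would be live.
Writing $A=\{s_1<\dots<s_r\}$, we have
\begin{equation}\label{order}
g<s_1,\qquad s_i+g<s_{i+1}\quad(1\le i<r).
\end{equation}

Define $w(x)=s_i$ for $x\in[s_i,s_i+g]$, and $w(x)=0$ for all other $x$. The
\emph{weight} of a bin is the sum of $w$ over the sizes of its jobs. Call the sizes
$g,s_1+g,\dots,s_{r-1}+g$, and the jobs of these sizes, \emph{special}. Fix $t$
with $[t,t+\mu]\subseteq H$. We use three claims.

\smallskip\noindent
\emph{Claim 1.} During $[t,t+\mu]$, only $o(\lambda)$ events cross a threshold in
$Y$.

\noindent
\emph{Claim 2.} During $[t,t+\mu]$, all but $o(\lambda)$ departures of special jobs
are from bins of weight $k-g$.

\noindent
\emph{Claim 3.} At time $t$, all but $o(\lambda)$ special jobs are in bins of
weight $k-g$.
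\smallskip

Consider a bin of weight $k-g$ that contains a special job. The nonnegative
quantities $x-w(x)$ sum to at most $g$ over its jobs, and the special job alone
contributes $g$. So the bin is full, and every other job in it has size in $A$.
There is at least one other job, since a special size has weight less than
$s_r\le k-g$. By (\ref{order}), no size in $A$ is special.

By Claim 3, all but $o(\lambda)$ special jobs at time $t$ therefore lie in distinct
full bins, each containing a job with size in $A$. By Lemma~\ref{present}(c), all
but $o(\lambda)$ bins of gap $g$ also contain a job with size in $A$. Counting
these jobs, and then using (\ref{order}) and the monotonicity of the loads, we get
\[
\sum_{i=1}^r\rho_{s_i}\ \ge\ q_g(t)+\rho_g+\sum_{i=1}^{r-1}\rho_{s_i+g}
\ \ge\ q_g(t)+\sum_{i=1}^r\rho_{s_i}.
\]
This contradicts $q_g(t)>0$. Hence $g=0$ almost surely, and the theorem follows
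from (\ref{ratio}), (\ref{nbound}) and $\BF\ge\util$. We finish by proving the
claims.

For Claim 1, let $y\in Y$. By Lemma~\ref{present}(c), $o(\lambda)$ departures cross
$y$. Apart from irregular events, $Q_{g+1}+\dots+Q_y$ rises exactly at departures
with size in $(g,y]$ that do not cross $y$. It falls exactly at arrivals with size
in $(g,y]$ that do not cross $y$. This sum is always $o(\lambda)$, and arrivals and
departures of these sizes balance up to $o(\lambda)$. So $o(\lambda)$ arrivals
cross $y$.

For Claim 2, it suffices by Lemma~\ref{present}(c) to show that a present content
with a ripe special job has weight $k-g$. If the job has size $g$,
Lemma~\ref{replace}(a) shows that its removal gives a content of gap $g$ that is
present shortly afterwards. If it has size $s_i+g$, its removal leaves gap exactly
$s_i+g$, because that threshold is not live. By Lemmas~\ref{alive}
and~\ref{replace}(b), replacing it by a job of size $s_i$ again gives a content of
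gap $g$ that is present shortly afterwards. Neither operation changes the weight.
The resulting content has all its sizes in $A$, so its weight is $k-g$.

For Claim 3, discard the bins with gap greater than $g$ at $t$. Also discard those
involved during $[t,t+\mu]$ in an irregular event, a crossing of $Y$, or an
exception to Claim 2. This discards $o(\lambda)$ bins. Follow a remaining bin from
$t$ until just before a given special job in it departs. Small jobs have weight
zero. When a large job of size $x$ departs and leaves a gap $h$, the next event in
the bin is the arrival of a large job, say of size $x'$. This arrival restores a
gap of at most $g$. Neither event crosses a threshold in $Y$, so
$w(x)=w(h)=w(x')$. The weight at $t$ thus equals the weight just before the special
job departs, which is $k-g$. \qed
\end{proof}

\section{Move To Front Algorithm}

In this section we work with expectations, summing Proposition~\ref{lln} over unit
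intervals. The periods $[0,\mu]$ and $[T,T+\mu]$ contain only $O(\lambda)$ events
in expectation. A class of events is \emph{rare} if its expected size is
$o(\lambda T)$.

\begin{theorem}\label{mtf1}
For every input distribution with $p_1>0$ and $p_s>0$ for some $1<s<k$,
\[
\liminf_{\lambda,T\to\infty}\E[\MTF]/\E[\util]>1 .
\]
\end{theorem}

\begin{proof}
Suppose the ratio tends to $1$ along a sequence. The expected total time for which
bins are open but not full is then $o(\lambda T)$. By Proposition~\ref{lln}(c),
departures from bins that are not full are rare. Call a placement \emph{inexact} if
it does not fill its bin. Over a whole run, bins become full as often as they cease
to be full. So inexact placements are exactly as numerous as departures from bins
that are not full.

Fix a small $\tau>0$. A \emph{fault} is an inexact placement, a departure from a
bin that is not full, or a moment at which an open bin has been continuously not
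full for exactly $\tau/4$. Faults are rare. Call an open bin \emph{recent} if it
received a job in the last $\tau$ time units. The recent bins form a prefix of the
list of MTF, and there are at most $\tau\lambda+o(\lambda)$ of them.

Put $\delta=(\mu-1)/4$. Let $R$ be the expected number of jobs of size $s$ and
length at most $\mu-\delta$ that depart from recent bins. We show that
\begin{equation}\label{R}
c\tau\lambda T-o(\lambda T)\le R\le C\tau^{3/2}\lambda T+o(\lambda T),
\end{equation}
with $c,C$ independent of $\tau$. This is a contradiction for small $\tau$.

For the upper bound, let $\Theta$ be the set of times at which some recent bin is
not full. A job of size $1$ arriving in $\Theta$ is placed in a recent bin. Either
the previous placement in that bin was inexact, or a job has since departed from it
while it was recent. Proposition~\ref{lln}(b,c) gives
$\E|\Theta|\le C\sqrt\tau\,T+o(T)$. The departures counted by $R$ have intensity at
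most $C\tau\lambda+o(\lambda)$. Those in $\Theta$ thus contribute at most
$C\tau^{3/2}\lambda T+o(\lambda T)$.

After a counted departure outside $\Theta$, the first bin in the list that is not
full has gap $s$. Let $\Theta'$ be the set of times with this property. Placements
of size $1$ in $\Theta'$ are inexact, so $\E|\Theta'|=o(T)$, and events in
$\Theta'$ are rare. Each counted departure outside $\Theta$ is immediately followed
by such an event. This proves the upper bound.

For the lower bound, reveal each length just after its job is placed. Given
everything revealed earlier, it has density at least $a$ on $[1,\mu]$. Suppose a
job of size $s$ fills a bin at time $t$. This happens $(p_s-o(1))\lambda T$ times
in expectation. Choose another job in that bin. Each of the two jobs starts a
\emph{chain}, in which the successor of a job is the first job placed in the bin
after it departs. Until the bin has a fault, each successor has the size of its
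predecessor and arrives within $\tau/4$ of the predecessor's departure.

Let $K$ be a large constant. For each chain, divide the interval from its first
departure to $t+K$ into equal parts, each of length within $\delta/2$ of
$(1+\mu)/2$. Put $\varepsilon=\delta/10$ and assume $\tau\le\varepsilon$. Require
the $j$th successor to depart within $\varepsilon$ of the end of the $j$th part.
We make one exception, for whichever of the two final jobs is placed later. For it,
require that the final job of the first chain, which has size $s$, departs between
$\tau/2$ and $\tau$ after the final job of the other chain.

Before a fault, each requirement specifies an interval of lengths within
$4\varepsilon$ of the length of a part, and hence inside $[1,\mu-\delta]$. There
are at most $2K$ requirements. The last has width $\tau/2$ and the others have
width $2\varepsilon$. So, with probability at least $c\tau$, all requirements made
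before the first fault are met. In that case, either the bin has a fault during
$[t,t+K+\mu]$, or the final job of the other chain is replaced less than $\tau$
before the final job of the first chain departs. The latter departure is counted
by $R$. A bin receives at most $k$ jobs per unit of time, so each fault or counted
departure is charged by $O(1)$ starting jobs. Since faults are rare, (\ref{R})
follows. \qed
\end{proof}

\begin{theorem}\label{mtf2}
There is an absolute constant $c>0$ such that, for every integer $\mu\ge8$, some
input distribution with $k=\mu$, four sizes and size-dependent lengths satisfies
\[
\liminf_{\lambda,T\to\infty}\E[\MTF]/\E[\OPT]\ge c\mu .
\]
\end{theorem}

\begin{proof}
Use the following jobs.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
Type & Size & Probability & Usual length\\\hline
tiny & $1$ & $0.001$ & $[2,3]$\\
long & $2$ & $0.01$ & $[1,\mu]$\\
medium & $k-3$ & $0.979$ & $[2,3]$\\
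big & $k-1$ & $0.01$ & $[1,2]$\\\hline
\end{tabular}
\end{center}
With probability $1-1/(100\mu)$, a length is uniform on its usual interval.
Otherwise it is uniform on $[1,\mu]$. This satisfies Definition~\ref{def}, and
$\E[\util]\le3\lambda T$. Theorem~\ref{two} gives $\E[\OPT]\le6\lambda T$ for large
$\lambda$ and $T$.

A big job fits in an open bin only if that bin holds just one tiny job. A tiny job
of length $L$ is joined by at most $L+1$ big jobs. So, in expectation, at least
half of the big jobs open bins. Call a big job \emph{marked} if it opens a bin and
the next arrival is tiny and comes within one time unit. MTF puts that tiny job in
the same bin. With $\alpha=0.01\cdot0.001$, the expected number of marked jobs is
at least $(\alpha/2-o(1))\lambda T$.

Call a marked job \emph{useful} if its length is at most $3/2$ and its tiny
companion has length at least $2$. Given that it is marked, this has probability at
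least $0.49$. The departure of a useful job leaves a bin of gap $k-1$ that received
a job in the last $3/2$ time units.

Let $\Theta\subseteq[0,T]$ be the set of times at which some open bin of gap at
least $k-3$ has received a job in the last $3/2$ time units. A medium job arriving
in $\Theta$ goes to such a bin. The job placed there before it cannot be a medium
job of length at least $2$, since that job would still be in the bin. Hence
$0.979\,\lambda\,\E|\Theta|\le0.023\,\lambda T$, and $\E|\Theta|\le T/40$.

At most $\alpha\lambda/2+o(\lambda)$ marked jobs have age in $[1,3/2]$, and each
departs with intensity at most $2$. In expectation, at most
$(\alpha/40+o(1))\lambda T$ useful jobs therefore depart in $\Theta$. At least
$(\alpha/5-o(1))\lambda T$ depart in $[0,T]\setminus\Theta$.

Let $\Theta_1$ be the set of times at which the first bin with gap at least $k-3$
has gap $k-1$. Let $\Theta_2$ be the set of times at which the front bin has gap
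$2$ and holds no long job. After a useful departure in $[0,T]\setminus\Theta$, the
next event is in $\Theta_1$. After a medium arrival in $\Theta_1$, the next event
is in $\Theta_2$. Proposition~\ref{lln}(b) gives
\[
2\,\E|\Theta_1|\ge\alpha T/5-o(T),\qquad
2\,\E|\Theta_2|\ge0.979\,\E|\Theta_1|-o(T).
\]
So the expected number of long jobs arriving in $\Theta_2$ is at least
$c'\lambda T$, for an absolute constant $c'>0$ and large $\lambda,T$. Each enters a
bin with no other long job, so no two of them are ever in the same bin at the same
time. The cost of MTF is at least the sum of their lengths. Each length is
independent of the placement of its job and has mean at least $\mu/2$. Thus
$\E[\MTF]\ge c'\mu\lambda T/2$. \qed
\end{proof}

\section{Concluding Remarks}

For the inputs of Definition~\ref{def}, Best Fit with random ties is
asymptotically within a factor of two of optimal, and it is asymptotically optimal
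when the loads are nonincreasing. Move To Front has neither property.

Theorem~\ref{main} also gives a guarantee for real sizes with a nonincreasing
density on $(0,1]$ and mean $m$, when lengths are independent of sizes and have a
density as in Definition~\ref{def}. Rounding the sizes up to multiples of $1/k$
produces nonincreasing loads. Best Fit applied to the rounded sizes therefore has
limiting ratio at most $1+1/(km)$.

Our proofs do not cover Best Fit on unrounded real sizes, or deterministic
tie-breaking. They also give no rate of convergence, so they do not say how large
a system must be before Best Fit overtakes Move To Front. Determining the order of
the waste of Best Fit on $U\{j,k\}$ is a natural next question.

\end{document}
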